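\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Function approximation by neural networks of fixed depth\\ with algebraic parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a finite symmetric set of real algebraic numbers that contains $0$ and $1$ and generates a field of degree $k$. We show that, for every fixed depth $L\ge L_0(d,k)$, ReLU networks of width $N$ with parameters in $A$ approximate $\beta$-H\"older functions on $[0,1]^d$ with worst-case uniform error $N^{-\rho+o(1)}$, where
\[\rho=\min\{2\beta/d,\ (k-1)L,\ 2L-2\}.\]
So the rate depends on the parameters only through $k$. For very smooth functions, the parameters $\{0,\pm1,\pm\sqrt2\}$ need about twice the depth of $\{0,\pm1,\pm\sqrt[3]2\}$ to attain the optimal exponent. With one extra layer, the second set attains every exponent that arbitrary real parameters can.
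\end{abstract}

\section{Introduction}
The approximation of smooth functions by ReLU networks with real parameters is well understood (\cite{Y1}, \cite{SH}, \cite{LSYZ}). For $\beta$-H\"older functions of $d$ variables, Nagler \cite{Na} recently obtained the error $(N^2L^2\log N)^{-\beta/d}$ with width $O(N)$, depth $O(L)$ and parameters in $[-1,1]$, where the constants depend on $\beta$ and $d$. In the other direction, suppose that there are exactly $L$ hidden layers and that the error is $O(N^{-\rho})$. Then $\rho\le\min\{2\beta/d,2L\}$, by bounds on the VC dimension and on the number of linear pieces (\cite{Y1}, \cite{BHLM}).

Beknazaryan \cite{B1} showed that the six parameters $\{0,\pm\frac12,\pm1,2\}$ reproduce the guarantees of \cite{SH} up to logarithmic factors. Other small parameter sets are treated in \cite{DLXS}, \cite{GL} and \cite{B2}, and the exchange of precision for depth is studied in \cite{OSB}. In these constructions, once the parameter set is fixed, the depth grows as the error tends to zero. The quantized networks of \cite{PV} have fixed depth, but their parameter set grows instead. Arithmetic properties of rational weights are known to restrict the depth of exact representations \cite{AHM}.

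In \cite{B1} the parameters $\frac12$ and $2$ produce all other numbers, one binary digit per layer. Additional width cannot speed this up, because the value of such a network at the origin lies in $2^{-L-1}\Z$. This suggests a question that does not seem to have been addressed: \emph{if other numbers are used, exactly how much accuracy does each layer provide?} We answer it for algebraic parameters at every sufficiently large fixed depth. Three elementary obstructions limit the rate: the number of networks, the number of linear pieces, and Liouville's inequality. Our result is that the worst of the three gives the true exponent.

The work lies in the construction, which cannot afford to lose a single layer. Cubic fields are the borderline case. There our construction needs, in its next-to-last layer, constants smaller than any that the network can produce. We replace them by affine functions of the input, which then acts as an additional irrational parameter.

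\textit{Notation.} We write $\sigma(u)=\max\{0,u\}$ and $R(u,w)=\sigma(u)-\sigma(u-w)$. For $w\ge0$ the ramp $R(\cdot,w)$ equals $0$ on $(-\infty,0]$ and $w$ on $[w,\infty)$. Distances in $\R^m$ are taken in the norm $|\cdot|_\infty$, and $\|\cdot\|_\infty$ is the sup norm on $[0,1]^d$. For an integer polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. We put $x_0=1$.

\section{Main result}
For $A\subset\R$ let $\mathcal F_A(L,N)$ be the set of functions
\[g(x)=W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_0(1,x),\qquad x\in[0,1]^d,\]
where all entries of the matrices $W_i$ lie in $A$ and each of the $L$ hidden layers has at most $N$ neurons. With $r=\lceil\beta\rceil-1$, let $\mathcal C^\beta_d(K)$ be the ball of functions on $[0,1]^d$ that satisfy
\[\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=r}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{\beta-r}}\le K.\]
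Theorem 2.2 of \cite{B1} gives the following.

\begin{thm}[\cite{B1}]\label{old}
Every $f\in\mathcal C_d^\beta(K)$ is within $\varepsilon\in(0,\frac12)$ of a network with parameters $\{0,\pm\frac12,\pm1,2\}$, depth $O(\log\frac1\varepsilon)$ and $O(\varepsilon^{-d/\beta}\log\frac1\varepsilon)$ nonzero parameters.
\end{thm}

We keep the depth fixed and study
\[E_A(L,N)=\sup_{f\in\mathcal C_d^\beta(K)}\ \inf_{g\in\mathcal F_A(L,N)}\|f-g\|_\infty .\]

\begin{thm}\label{main}
Let $A$ be a finite set of real algebraic numbers that contains $0$, $\pm1$ and the negative of each of its irrational elements. Let $k=[\mathbb Q(A):\mathbb Q]$. There is $L_0=L_0(d,k)$ such that for all $L\ge L_0$ and all $\beta,K>0$,
\[E_A(L,N)=N^{-\rho+o(1)}\quad(N\to\infty),\qquad \rho=\min\Big\{\frac{2\beta}d,\ (k-1)L,\ 2L-2\Big\}.\]
The lower bound $E_A(L,N)\ge cN^{-\rho}$, with $c>0$ independent of $N$, holds for every $L\ge1$.
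\end{thm}

The set in Theorem \ref{old} has $k=1$, so its error does not tend to zero at any fixed depth. After $\pm\sqrt2$ is added to it, bounded depth suffices, with $\varepsilon^{-d/\beta+o(1)}$ parameters in total. Since $L_0$ does not depend on $\beta$, Theorem \ref{main} also gives, for all large $\beta$, the least depth at which the optimal exponent $2\beta/d$ is attained:
\[\lceil2\beta/d\rceil\quad\text{if }k=2,\qquad\qquad\lceil\beta/d\rceil+1\quad\text{if }k\ge3.\]
For $k\ge3$ the exponent at depth $L+1$ is $\min\{2\beta/d,2L\}$, which real parameters cannot exceed at depth $L$.

Our $L_0$ is large, especially for $k=3$, and we do not determine the exponent for $L<L_0$. The theorem assumes exact arithmetic, since rounding the parameters makes $k=1$.

\textbf{Application to nonparametric regression.} Suppose that we observe $m$ iid pairs with $Y_i=f_0(X_i)+\epsilon_i$, where $f_0\in\mathcal C^\beta_d(K)$, $K\ge1$, and the noise is standard normal and independent of $X_i$. By \cite{SH}, Lemma 4, least squares over a finite class $\mathcal F$ of functions bounded by $K$ has prediction error at most
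\[4\inf_{g\in\mathcal F}\|g-f_0\|_\infty^2+4K^2(18\log_2|\mathcal F|+72)/m.\]
Let $k\ge2$, fix $L\ge L_0$ with $\rho=2\beta/d$, and let $\mathcal F$ consist of the functions in $\mathcal F_A(L,N)$ truncated at $\pm K$, where $N=\lceil m^{d/(4\beta+2d)}\rceil$. As $\log|\mathcal F|=O(N^2)$, the prediction error is at most $m^{-2\beta/(2\beta+d)+o(1)}$. Thus the minimax exponent is attained with a parameter set and a depth that are both independent of the sample size, and with no sparsity constraint.

\begin{remark}
For $k\ge4$ the construction uses a generator $\theta$ of the field only through the bounds $|P(\theta)|\ge\|P\|^{-e-o(1)}$ for nonzero $P$ of degree at most $e$, where $e=1$ and $e=k-1$. Almost every real $\theta$ satisfies these bounds for all $e$ \cite{Sp}. Hence for almost every $\theta$ the set $\{0,\pm1,\pm\theta\}$ has exponent $\min\{2\beta/d,2L-2\}$ for $L\ge L_0(d,4)$.
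\end{remark}

\section{Proofs}
After proving the lower bound, we split the target into a piecewise linear interpolant and a sum of rapidly oscillating triangle waves. The interpolant is handled in Lemmas \ref{numbers}--\ref{interp}, which already settle $k=2$. The waves are handled in Lemmas \ref{wave}--\ref{last}. Several tools are borrowed: digit extraction (see \cite{BHLM}), threshold circuits inside ReLU networks \cite{VS}, the splitting of hat functions into well separated families \cite{Y2}, and the expansion of the square in triangle waves \cite{Y1}. The theorems of Dirichlet, Liouville and Roth can be found in \cite{Sch}.

\begin{lemma}\label{lower}
For every $L\ge1$ there is $c>0$ with $E_A(L,N)\ge cN^{-\rho}$ for all $N$.
\end{lemma}
\begin{proof}
We have $\log|\mathcal F_A(L,N)|=O(N^2)$, while the $\varepsilon$-entropy of $\mathcal C_d^\beta(K)$ is of order $\varepsilon^{-d/\beta}$ \cite{KT}. This gives the bound $cN^{-2\beta/d}$.

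On the segment $x=(u,0,\dots,0)$ the first hidden layer has at most $|A|^2$ breakpoints. Each further layer multiplies the number of linear pieces by at most $N+1$. So every network is affine on an interval of length at least $cN^{1-L}$, and a small multiple of $x_1^2$ gives the bound $cN^{2-2L}$.

Finally, choose an integer $q\ge1$ such that $qA$ consists of algebraic integers, and a prime $p\nmid q$ with $1/p\le K$. For $g\in\mathcal F_A(L,N)$, the value $g(0)$ is a sum of at most $N^L$ products of $L+1$ elements of $A$. Hence $q^{L+1}g(0)$ is an algebraic integer whose conjugates are $O(N^L)$, whereas $q^{L+1}/p$ is not an algebraic integer. So $pq^{L+1}(g(0)-1/p)$ is a nonzero algebraic integer, and its norm has modulus at least $1$. The constant function $1/p$ therefore gives the bound $cN^{-(k-1)L}$.
\end{proof}

Since $E_A\le K$, the case $k=1$ is complete. From now on $\nu:=k-1\ge1$. Choose an integer combination $\theta$ of the irrational elements of $A$ that is a positive algebraic integer of degree $k$. Then $a+b\theta$, for $a,b\in\Z$, is a sum of $O(|a|+|b|)$ elements of $A$.

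Let $n$ be a large integer. We write $u\preceq v$ for $u\le n^{o(1)}v$, and \emph{few} means $\preceq1$. The symbols $O$, $o$ and $\asymp$ are uniform in $f$ but may depend on $A,d,\beta,K,L$. The letter $C$ denotes varying constants that depend only on $d$, $k$ and the constants $C$ in the hypotheses of a lemma. \emph{They never depend on $L$ or $\beta$.} By ``$L$ large'' we mean $L\ge C$.

\medskip\noindent\textbf{Levels.} Consider networks whose first hidden layer consists of copies of $x_0,\dots,x_d$ and whose later weights have the form $a+b\theta$ with $a,b\in\Z$. The \emph{cost} of a hidden neuron is the maximum of $1+|a|+|b|$ over its outgoing weights. A function has \emph{level $l$} if it is computed by such a network with $l$ hidden layers, each of total cost $\preceq n$. The functions $x_0,\dots,x_d$ have level $0$. Replacing each neuron by $O(\text{cost})$ copies shows that
\begin{equation}\label{convert}
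\text{functions of level $L$ belong to }\mathcal F_A(L,n^{1+o(1)}).
\end{equation}
A function is \emph{$\varepsilon$-close to level $l$} if its uniform distance from a function of level $l$ is $\preceq\varepsilon$. Running networks in parallel and using $z=\sigma(z)-\sigma(-z)$ gives three rules.
\begin{itemize}
\item[(L1)] An integer combination, with coefficients $\preceq1$, of few functions of level $l\ge1$ has level $l$.
\item[(L2)] If $z$ has level $l$ and $|a|+|b|\preceq n$, then $(a+b\theta)\sigma(z)$ and $(a+b\theta)z$ have level $l+1$. In particular, so does $z$.
\item[(L3)] Take few functions of level $l$ and few of level $l-1$. Form $\preceq n$ integer combinations $z_i$ of them, with coefficients $\preceq1$ for the former and $\preceq n$ for the latter. Then every integer combination of the $\sigma(z_i)$ with coefficients $\preceq1$ has level $l+1$.
\end{itemize}

\begin{lemma}\label{numbers}
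Let $1\le Y\le n^{O(1)}$.
\begin{itemize}
\item[(i)] There is $\zeta_Y=P(\theta)$ with $\deg P\le\nu$, $\|P\|=O(Y)$ and $Y^{-\nu}\preceq\zeta_Y\le Y^{-\nu}$. There is $\eta=a+b\theta$ with $|a|+|b|=O(n)$ and $1/n\preceq\eta\le1/n$.
\item[(ii)] Every $\lambda=O(1)$ is within $Y^{-\nu}$ of a sum $\sum_{1\le2^s\le2Y}m_s\zeta_{2^s}$ with integers $|m_s|\preceq1$. Hence every $\lambda=O(Y)$ is within $Y^{-\nu}$ of some $P(\theta)$ with $\deg P\le\nu$ and $\|P\|\preceq Y$.
\item[(iii)] If $1\le l\le L$, $\deg P\le l$ and $\|P\|\preceq n^l$, then each $P(\theta)x_a$ has level $l$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) the upper bounds are Dirichlet's theorem. The lower bounds follow from Liouville's inequality $|P(\theta)|\ge c\|P\|^{-\nu}$ and Roth's theorem $|a+b\theta|\ge(|a|+|b|)^{-1-o(1)}$. For (ii), divide with remainder by $\zeta_1,\zeta_2,\zeta_4,\dots$ in turn; for the second statement, first subtract the integer part. For (iii), write the coefficients of $P$ in base $n$ with $l$ digits, the leading one being $\preceq n$. Each resulting term is a product of $l$ factors allowed in (L2).
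\end{proof}
We put $\zeta=\zeta_n$.

\medskip\noindent\textbf{Circuits.} Call a map between strings of few bits \emph{simple} if it is computed by a threshold circuit of depth at most $C$ with $\preceq n$ gates and integer weights $\preceq1$. A set is simple if its indicator is. Numbers in circuits have $O(\log n)$ binary digits, and real constants are hard-wired to sufficient precision.

Iterated addition, iterated multiplication and integer division have majority circuits of polynomial size and absolutely bounded depth \cite{HAB}, so they are simple. Any table with an address of $2\log_2n+O(1)$ bits and entries of few bits is also simple. Indeed, compute the indicators of the $O(n)$ values of each half of the address. An output bit is then a disjunction of $O(n)$ terms, each the conjunction of one indicator of the first half with a disjunction of indicators of the second half.

If bits $u_i$ are represented by $z_i=\omega u_i$, the gate $\mathbf 1\{\sum a_iu_i\ge a_0\}$ is represented by $R(\sum a_iz_i-(a_0-1)\omega,\omega)$. This gives a fourth rule.
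\begin{itemize}
\item[(L4)] Let a constant $\omega>0$ and few functions $z_i$ have level $l$. For any simple map there are functions of level $l+C$, with values in $[0,\omega]$, that represent its output wherever all $z_i\in\{0,\omega\}$.
\end{itemize}

\noindent\textbf{Reading the input.} Let $\mathcal T$ consist of the functions $x_a$, $1\le a\le d$, and $1+x_a-x_b$, $1\le a<b\le d$. They take values in $[0,2]$. Put $B=\lceil2/\eta\rceil$, so that $2n\le B\preceq n$. For $v>0$ and $r\in\{0,1\}$ define
\[y^{(r)}=y-8\sum_{\mu=1}^BR\big(y-(8\mu+4r)v,\ v\big).\]
Call $y$ \emph{$r$-regular} if it lies in none of the intervals $[(8\mu+4r)v,(8\mu+4r+1)v]$, $1\le\mu\le B$. Its \emph{digit} $D$ is then the number of these intervals to its left. If $y\in[0,8Bv]$ is $r$-regular, then
\begin{equation}\label{digit}
y^{(r)}=y-8vD\in[0,12v]\subset[0,8B\eta v].
\end{equation}
A \emph{chain} starts from a function $y_0$, a constant $v_1$ and a binary word $(r_s)$. It continues with $v_s=v_1\eta^{s-1}$ and $y_s=y_{s-1}^{(r_s)}$, formed with $v=v_s$. If $v_1$ has level $l$ and $y_0$ has level $l+1$, then by (L1)--(L3), $v_{s+1}$ has level $l+s$ and $y_s$ has level $l+s+1$. The \emph{standard chains} of $t\in\mathcal T$ have $y_0=nt$, $v_1=1$ and $l=0$.

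Let $\tau:[0,1]^d\to[0,\infty)^m$ be affine, with $m\le d+1$. A \emph{reader} of $\tau$ on a set $X$, of level $l$ and amplitude $\omega>0$, is a family of $O(1)$ pairs $(\mathbf b,\psi)$. Here $\mathbf b$ is a tuple of $O(\log n)$ functions and $\psi\ge0$ is a function called the alarm. All these functions and the constant $\omega$ have level $l$, and we require:
\begin{itemize}
\item at every $x\in[0,1]^d$ with $\psi(x)<\omega$, the tuple $\mathbf b(x)/\omega$ is the binary code of some $q\in\Z^m$ with $|q-\tau(x)|_\infty<1$;
\item at every $x\in X$ at least one alarm vanishes.
\end{itemize}
Readers of the coordinates of $\tau$ combine into a reader of $\tau$ at the price of one level. To do so, take all combinations of pairs, add their alarms, and apply $R(\cdot,\omega)$ to the bits, where $\omega$ is the smallest amplitude.

\begin{lemma}\label{reader}
For $t\in\mathcal T$ and $1\le2^j\le n^L$, the function $2^jt$ has a reader on $[0,1]^d$ of level at most $\log_n2^j+C$ and amplitude $\succeq2^{-j}/n$.
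\end{lemma}
\begin{proof}
Let $i=\lceil\log_n2^j\rceil+1$ and $\omega=v_i$. For each of the $2^i$ standard chains of length $i$ put
\begin{equation}\label{alarm}
\psi=\sum_{s=1}^i\sum_{\mu=1}^B\Big[R\big(y_{s-1}-(8\mu+4r_s-1)v_s,v_s\big)-R\big(y_{s-1}-(8\mu+4r_s+1)v_s,v_s\big)\Big].
\end{equation}
The summands are nonnegative trapezoids. Those for $r_s=0$ and $r_s=1$ have disjoint supports, so at each $x$ we can choose $r_1,r_2,\dots$ successively to make $\psi(x)=0$.

If $\psi(x)<\omega$, then every $y_{s-1}$ is $r_s$-regular. The ramps $R(y_{s-1}-(8\mu+4r_s)v_s,\omega)$ then list its digit $D_s$ in unary, and the binary digits of $D_s$ are combinations of these ramps with coefficients $0,\pm1$. By \eqref{digit},
\begin{equation}\label{expand}
y_0=8\sum_{s\le i}v_sD_s+O(v_i).
\end{equation}
So $2^jt$ is recovered with error $O(1/n)$ by a simple function of the digits. Round to the nearest integer and apply (L4).
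\end{proof}

\begin{lemma}\label{gate}
Let $\tau$ have a reader on $X$ of level $l$ and amplitude $\omega$. Let $\mathcal P\subset\Z^m$ be simple, $\varrho\in\{1,2\}$, and $\Omega=n^e\omega$ with an integer $0\le e\le C$. There is a function $\Gamma$ of level $l+C$, with values in $[0,\Omega]$, such that
\[\Gamma(x)=0\ \text{ if }x\in X\text{ and }\dist(\tau(x),\mathcal P)<\varrho,\qquad\Gamma(x)=\Omega\ \text{ if }\dist(\tau(x),\mathcal P)\ge\varrho+1.\]
\end{lemma}
We call $\Gamma$ the \emph{gate} of $\mathcal P$ of radius $\varrho$ and height $\Omega$.
\begin{proof}
For each pair $(\mathbf b,\psi)$, use (L4) to obtain a function $b\in[0,\omega]$ that represents $\mathbf 1\{\dist(q,\mathcal P)\le\varrho\}$. Take $\Gamma=n^e\sigma\big(\omega-\sum\sigma(b-\psi)\big)$, where the sum is over all pairs. Pairs with $\psi\ge\omega$ contribute nothing, and both claims follow from $|q-\tau(x)|_\infty<1$.
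\end{proof}

\noindent\textbf{Piecewise linear functions.} The hyperplanes $u_a\in\Z$ and $u_a-u_b\in\Z$ triangulate $\R^m$. The hat function of the origin is
\[\Lambda(u)=\sigma\big(1-\max(0,u_1,\dots,u_m)+\min(0,u_1,\dots,u_m)\big).\]
The next lemma approximates sums of hat functions at level $l$ as accurately as Lemma \ref{numbers} approximates constants.

\begin{lemma}\label{hats}
Let $\tau$ have coordinates $2^{j_i}t_i$, with $t_i\in\mathcal T$ and $0\le j_i\le j=O(\log n)$. Suppose that $\tau$ has a reader on $X$ of level $l_0$ and amplitude $\succeq n^{-C}2^{-j}$. Let $p\mapsto a_p$ be a simple map from $\{0,\dots,2^{j+1}\}^m$ to dyadic numbers with $|a_p|\preceq n^C4^{-j}$. Assume that $x\in X$ whenever $|\tau(x)-p|_\infty<2$ and $a_p\ne0$. Then, for $|\lambda|\le1$ and $l_0+C\le l\le L$, the function $\lambda\sum_pa_p\Lambda(\tau-p)$ is $n^{-\nu l}$-close to level $l$.
\end{lemma}
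\begin{proof}
Split the sum according to the signs and binary digits of $a_p$ and the class of $p$ modulo $8$. By (L1) it suffices to treat
\[H_u=u\sum_{p\in\mathcal P}\Lambda(\tau-p),\qquad0<u\preceq n^C4^{-j},\]
where $\mathcal P$ is simple and lies in one class. Let $\Gamma$ be the gate of $\mathcal P$ of radius $1$. Let $\Gamma_{i,s}$ be the gate of radius $2$ of the set of $p\in\mathcal P$ for which the $s$th binary digit of $p_i$ is $1$. Take all heights to be at least $u2^{j+1}$. Then
\begin{equation}\label{thin}
H_u=\sigma\big(u-\max(0,w_1,\dots,w_m)+\min(0,w_1,\dots,w_m)-\Gamma\big),
\end{equation}
where $w_i=u\tau_i-\sum_{s=0}^{j+1}\sigma(u2^s-\Gamma_{i,s})$. Indeed, if $\dist(\tau,\mathcal P)\ge2$, both sides vanish. Otherwise $w=u(\tau-p)$ for the nearest $p\in\mathcal P$. In that case either $|\tau-p|_\infty<1$ and $\Gamma=0$, or again both sides vanish.

Call a ReLU network \emph{thin} if it has no biases, few neurons, integer weights $\preceq1$ and $\Delta\le C$ hidden layers. By \eqref{thin}, $H_u$ is the output of a thin network $\mathcal N$. Its inputs are gates and monomials $\lambda'x_a$ with $\lambda'=O(u2^j)$.

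We claim that for any thin network,
\begin{equation}\label{scale}
\text{if $\theta^e\mathbf z$ has level $l-\Delta$ for $0\le e\le\nu\Delta$, then $\zeta^\Delta\mathcal N(\mathbf z)$ has level $l$.}
\end{equation}
Write $\mathbf z_0=V_0\mathbf z$ and $\mathbf z_{i+1}=V_{i+1}\sigma(\mathbf z_i)$, so that $\mathcal N(\mathbf z)=\mathbf z_\Delta$. Write $\zeta=\sum_{s\le\nu}m_s\theta^s$ with integers $m_s=O(n)$. As $\theta,\zeta>0$,
\[\theta^e\zeta^{i+1}\mathbf z_{i+1}=\sum_{s\le\nu}m_sV_{i+1}\,\sigma(\theta^{e+s}\zeta^i\mathbf z_i).\]
By induction, (L1) and (L2), $\theta^e\zeta^i\mathbf z_i$ has level $l-\Delta+i$ for $e\le\nu(\Delta-i)$. This proves \eqref{scale}.

Now write $H_u=\zeta^\Delta H_{u'}$ with $u'=u\zeta^{-\Delta}\preceq n^C4^{-j}$, and use \eqref{thin} for $H_{u'}$. The required gate heights are $\preceq n^C2^{-j}$, so the gates and their multiples by $\theta^e$ have level $l_0+C\le l-\Delta$. By Lemma \ref{numbers} with $Y=n^{l-\Delta}$, replace each monomial $\lambda'x_a$ by some $P(\theta)x_a$, with error at most $n^{-\nu(l-\Delta)}$. All $\theta^eP(\theta)x_a$ have level $l-\Delta$, so \eqref{scale} applies. The Lipschitz constant of $\mathcal N$ is $\preceq1$. Hence the final error is $\preceq\zeta^\Delta n^{-\nu(l-\Delta)}\le n^{-\nu l}$.
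\end{proof}

Call a function $F$ on $[0,1]^d$ \emph{explicit} if $\|F\|_{C^2}=O(n^C)$ and, for each $j=O(\log n)$, the values $F(2^{-j}p)$ are dyadic numbers with $O(\log n)$ digits that form a simple function of $p$. Sums and products of explicit functions are explicit. Let $I_jF=\sum_pF(2^{-j}p)\Lambda(2^jx-p)$, with $p\in\{0,\dots,2^j\}^d$, be the piecewise linear interpolant.

\begin{lemma}\label{interp}
Let $F$ be explicit and $|\lambda|\le1$. There is $C$ such that $\lambda I_JF$ is $n^{-\nu l}$-close to level $l$ whenever $l\le L$ and $1\le2^J\le n^{l-C}$. Consequently, for $C\le l\le L$, the function $\lambda F$ is $(n^{-\nu l}+|\lambda|n^{C-2l})$-close to level $l$.
\end{lemma}
\begin{proof}
The triangulations are nested, so $I_JF=\sum_{j=0}^J\sum_pa_{j,p}\Lambda(2^jx-p)$. Here $a_{0,p}=F(p)$ and, for $j\ge1$,
\[a_{j,p}=F(2^{-j}p)-\tfrac12F(2^{1-j}\lfloor p/2\rfloor)-\tfrac12F(2^{1-j}\lceil p/2\rceil)=O(n^C4^{-j}).\]
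Apply Lemmas \ref{reader} and \ref{hats} with $\tau=2^jx$ for each of the few values of $j$. For the last statement, take $J$ maximal and use $\|F-I_JF\|_\infty=O(n^C4^{-J})$.
\end{proof}

\noindent\textbf{The highest frequencies.} Lemma \ref{interp} spends $C$ layers on circuits, so it reaches only the frequency $n^{L-C}$. The next lemma reaches $n^{L-1}$. It uses no circuits, and wrongly read digits cancel in pairs. Let
\[T(u)=\dist(u,2\Z)-\tfrac12,\qquad\text{so that}\qquad T(u-1)=-T(u).\]

\begin{lemma}\label{wave}
Let $t\in\mathcal T$ and $n^{L-C}\le2^j\le n^{L-1}$, with $L$ large. There is a tuple $\mathbf s(x)$ of $O(1)$ functions of the form $\lambda$ or $\lambda t(x)$, with $\lambda=O(2^{-j})$, and there are $O(n)$ functions $z_i(x,\mathbf u)$ and bounded integers $\epsilon_i$, such that:
\begin{itemize}
\item[(a)] $\sum_i\epsilon_i\sigma\big(z_i(x,c\,\mathbf s(x))\big)=c\,4^{-j}T(2^jt(x))$ for all $x$ and all numbers $0<c=O(1)$;
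\item[(b)] $z_i(x,\mathbf 0)=0$, and $z_i$ is Lipschitz in $\mathbf u$ with constant $\preceq n$;
\item[(c)] if $\mathbf u(x)$ and $\Gamma(x)$ have level $L-2$, then $\sum_i\epsilon_i\sigma\big(z_i(x,\mathbf u(x))-\Gamma(x)\big)$ has level $L$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\ell=L-2$, $\alpha=2^j/n$, $U=c\,2^{-\ell}4^{-j}$ and $v_s=\eta^{s-1}$. Define
\[\Phi_\ell(y,z)=\sigma(z+30nU)+2\sum_{-30n<\mu\le30n}(-1)^\mu\sigma(z-\mu U)-U/2 .\]
This equals $UT(z/U)$ for $|z|\le30nU$. For $s=\ell,\dots,1$ let $v=v_s$ and $e_\mu=2\lfloor4\alpha v\mu\rfloor$, and put
\begin{align*}
Z_r&=\sum_{\mu=1}^BR\big(y-(8\mu+4r)v,\ U(e_\mu-e_{\mu-1})\big),\qquad r=0,1,\\
\Theta&=\sum_{\mu=1}^B\Big[R\big(y-(8\mu+2)v,U\big)-R\big(y-(8\mu+6)v,U\big)\Big],\\
\Phi_{s-1}(y,z)&=\Phi_s(y^{(0)},z-Z_0)-\Phi_s(y^{(0)},z-Z_0-\Theta)\\
&\quad+\Phi_s(y^{(1)},z-Z_1-\Theta)-\Phi_s(y^{(1)},z-Z_1-U).
\end{align*}
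All ramps in $Z_r$ and $\Theta$ have height at most $U(8\alpha v+2)$. This is at most $v$, because $U\alpha=o(1)$ and $U=O(n^{C-2L})=o(v_\ell)$. Hence $Z_r=Ue_D$ when $y$ is $r$-regular with digit $D$. Also $0\le\Theta\le U$, with $\Theta=0$ when $y$ is not $0$-regular and $\Theta=U$ when $y$ is not $1$-regular.

We show by downward induction on $s$ that
\begin{equation}\label{induct}
\Phi_s(y,z)=2^{\ell-s}UT(z/U)\qquad\text{if }\ 0\le y\le8Bv_{s+1}\ \text{ and }\ |z/U-\alpha y|\le2s.
\end{equation}
For $s=\ell$ this holds because $8B\alpha v_{\ell+1}\le24\alpha v_\ell\le24n$. Now let $(y,z)$ satisfy the conditions for $s-1$. Suppose that $y$ is $r$-regular and $0\le\vartheta\le U$. Then $(y^{(r)},z-Z_r-\vartheta)$ satisfies the conditions for $s$, by \eqref{digit} and $0\le8\alpha vD-e_D<2$. Since $e_D$ is even, the first two terms of $\Phi_{s-1}$ sum to
\[2^{\ell-s}U\big[T(z/U)-T((z-\Theta)/U)\big]\]
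when $y$ is $0$-regular. This is also true when $y$ is not $0$-regular, for then $\Theta=0$ and both expressions vanish. In the same way, the last two terms always sum to
\[2^{\ell-s}U\big[T((z-\Theta)/U)-T(z/U-1)\big].\]
Adding the two expressions proves \eqref{induct}. In particular, $\Phi_0(nt,U2^jt)=c\,4^{-j}T(2^jt)$.

Expand $\Phi_0$ into its $4^\ell$ terms $\pm\Phi_\ell$. The constants $U/2$ cancel, and we obtain a sum $\sum\epsilon_i\sigma(z_i)$. It depends on $c$ only through $U$, $U2^jt$ and the numbers $U(e_\mu-e_{\mu-1})$, which take at most two values for each $s$. These quantities form $c\,\mathbf s(x)$. Replacing them by free variables $\mathbf u$ defines $z_i(x,\mathbf u)$, and (a) and (b) follow.

For (c), the sums $Z_r$ and $\Theta$ at step $s\le\ell$ are evaluated at members $y_{s-1}$ of standard chains. These have level $L-2$, and $v_s$ has level $L-3$. By (L3), the $4^\ell$ second arguments of $\Phi_\ell$ have level $L-1$. One more application of (L3) gives (c).
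\end{proof}

By (b), we will need $c\,\mathbf s$ at level $L-2$ with error $n^{-2L}$. Lemma \ref{interp} provides this for $k\ge4$, but misses it by a factor $n^4$ for $k=3$. The following lemma supplies that factor. For $k=3$, we measure an element of $\Z[\theta]$ by $\|P\|$, where $P$ is its representing polynomial of degree at most $2$. For an affine function $\xi$ of one variable with coefficients in $\Z[\theta]$, let $\|\xi\|$ be the sum of the sizes of its two coefficients.

\begin{lemma}\label{forms}
Let $k=3$. There are an absolute integer $h$ and a simple map that assigns to each dyadic $t_0\in[-1,3]$ with $O(\log n)$ digits an affine function $\xi$, with coefficients in $\Z[\theta]$ and slope $\xi'$, such that
\[\|\xi\|\preceq n^h,\qquad|\xi(t_0)|\preceq n^{-2h-4},\qquad n^{-2h}\preceq|\xi'|\preceq n^h.\]
\end{lemma}
\begin{proof}
We first note the following.
\begin{itemize}
\item[($*$)] For $|\lambda|\le\min\{1,n^CY^{-2}\}$, an expansion $\sum m_s\zeta_{2^s}$ as in Lemma \ref{numbers}(ii), with error $O(Y^{-2})$, is a simple function of $\lambda$.
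\end{itemize}
Indeed, for $i=C-1,\dots,0$, round the current remainder to a multiple of $n^iY^{-2}$. There are $O(n)$ possible results. Look up an expansion of the result in a table and subtract it.

Say that $\xi\ne0$ has \emph{type} $(H,e)$ if $\|\xi\|\preceq H$ and $|\xi(t_0)|\preceq H^{-2}n^{-e}$. Multiplication by $\zeta_Y$ changes the type to $(YH,e)$. By Liouville's inequality, $\xi$ is nonconstant if $e>0$.

Let $\xi$ be nonconstant of type $(H,e)$, with $H\le n^C$, and put $Y=n^4H^2$. We produce a function of type $(nYH,\min\{4,e+\frac13\})$. If $|\xi(t_0)|\le1/Y$, take $\zeta_{nY}\xi$. This test and the one below need only be accurate up to a factor $2$. Otherwise, apply ($*$) to the fractional part of $1/\xi(t_0)$ to find $\gamma\in\Z[\theta]$ of size $\preceq Y$ with $|\gamma-1/\xi(t_0)|=O(Y^{-2})$. The functions
\[\xi_1=1-\gamma\xi,\qquad\xi_2=\zeta_Y\xi\]
have type $(YH,e)$ and are linearly independent over $\R$. So the six functions $\theta^i\xi_1,\theta^i\xi_2$, $i=0,1,2$, are linearly independent over $\Z$. Put $Z=n^{1/9}$. By the pigeonhole principle, some nonzero integer combination of them, with coefficients at most $Z$ in modulus, has modulus $\preceq Z^{-5}(YH)^{-2}n^{-e}$ at $t_0$. It has type $(ZYH,e+\frac13)$. A circuit tests all $O(n^{2/3})$ combinations in parallel, selects the first suitable one, and multiplies it by $\zeta_{n/Z}$.

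Start from the identity function, which has type $(1,0)$. Twelve rounds give type $(n^h,4)$. The lower bound on the slope is Liouville's inequality.
\end{proof}

Let $\phi(u)=1-630\int_0^{|u|}s^4(1-s)^4\,ds$ for $|u|\le1$, and $\phi(u)=0$ otherwise. This is a $C^4$ piecewise polynomial with integer coefficients, and its integer translates sum to $1$.

\begin{lemma}\label{last}
Let $k\ge3$, $t\in\mathcal T$ and $n^{L-C}\le2^j\le n^{L-1}$, with $L$ large. If $c$ is an explicit function with $\|c\|_\infty=O(1)$, then $c\,4^{-j}T(2^jt)$ is $n^{2-2L}$-close to level $L$.
\end{lemma}
\begin{proof}
First let $k\ge4$. Writing $c$ as a difference, we may assume $c>0$. By Lemma \ref{interp}, the entries of $c(x)\mathbf s(x)$ are $(n^{-3(L-2)}+n^{C-3L})$-close, and hence $n^{-2L}$-close, to level $L-2$. Substitute their approximations in Lemma \ref{wave}, with $\Gamma=0$. By (b), the error is $\preceq n^2\cdot n^{-2L}$.

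Now let $k=3$. The functions of Lemma \ref{forms} can replace small constants except near their roots. Near the roots we will instead be able to read the input faster. Let $\kappa\ge h+2$ be an integer, to be fixed in Step 2. Until then no constant $C$, and in particular no circuit depth, depends on $\kappa$. We take $L$ large in terms of $\kappa$.

\emph{Step 1: the roots.} Choose $2^{j_0}\asymp n^{3h+4}$ and $2^{j_1}\asymp n^{2\kappa+h+1}$. For integers $\iota$ with $2^{-j_0}\iota\in[-1,3]$, let $\xi_\iota$ be the function assigned to $2^{-j_0}\iota$ by Lemma \ref{forms}. By division, compute an integer $\pi_\iota$ within $1$ of $2^{j_1}$ times its root. Put
\[\mathcal B=\{\pi_\iota:\ |2^{j_0-j_1}\pi_\iota-\iota|\le2\},\qquad\delta(x)=\dist(2^{j_1}t(x),\mathcal B).\]
The set $\mathcal B$ is simple, as a membership test involves at most five values of $\iota$. The bounds of Lemma \ref{forms} give two facts.
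\begin{itemize}
\item[(A)] If $\delta(x)\le6$, there is $\iota$ with $|2^{j_0}t(x)-\iota|\le3$ and $|\xi_\iota(t(x))|\preceq n^{-2\kappa-1}$. In particular $|\xi_\iota(t(x))|\le\zeta^\kappa$.
\item[(B)] If $\delta(x)\ge2$ and $|2^{j_0}t(x)-\iota|\le1$, then $t(x)$ is at least $2^{-j_1}$ away from the root of $\xi_\iota$, and $n^{-2\kappa-3h-1}\preceq|\xi_\iota(t(x))|\preceq n^{-2h-4}$.
\end{itemize}
Let $\chi=\sum\phi(2^{j_1}t-\pi)$, summed over the integers $\pi$ with $\dist(\pi,\mathcal B)\le4$. Then $\chi=1$ where $\delta\le4$, and $\chi=0$ where $\delta\ge5$. We treat $\chi c$ and $(1-\chi)c$ separately.

\emph{Step 2: near the roots.} We construct a reader of $2^jt$ on $X=\{\delta\le6\}$ of level $L-\kappa+C$ and amplitude $\succeq n^{-C}2^{-j}$.

Lemma \ref{reader} gives a reader of $2^{j_0}t$ of level $C$ and amplitude $\omega_0\succeq n^{-C}$. Take one of its pairs $(\mathbf b,\psi_0)$ and an offset $e\in\{-4,\dots,4\}$. Where $\psi_0<\omega_0$, the pair encodes an integer $q$, and we put $\iota=q+e$. Expand $\xi_\iota(t(x))$ with integer coefficients in the monomials $\theta^rx_a$, $r\le2$. By (L4), compute the binary digits $b\in\{0,\omega_0\}$ of the positive and negative parts of these coefficients. The corresponding sum of terms $\pm\sigma(2^s\theta^rx_a-n^C(\omega_0-b))$ is a function $\xi$ of level $C$ that equals $\xi_\iota(t(x))$ where $\psi_0<\omega_0$. We require $\kappa$ to be at least this level.

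The constant $v_1=\zeta^\kappa$ has level $\kappa$ by Lemma \ref{numbers}(iii). Run all chains that start from $v_1$ and $y_0=\xi+2v_1$ for
\[i=\lceil\log_n2^j\rceil+2h+2-2\kappa\]
steps. Put $\omega=v_i$, so that $2^{-j}n^{-2h-2}\preceq\omega\le2^{-j}n^{-2h-1}$. As the alarm, take the sum of $\psi_0$, $\sigma(|\xi|-v_1)$ and \eqref{alarm}. If it is less than $\omega$, then $\xi=\xi_\iota(t)$ and $0\le y_0\le4v_1$, so \eqref{expand} holds. Dividing by the slope of $\xi_\iota$, a circuit then recovers $2^jt$ with error $o(1)$. By (A), at each $x\in X$ the alarm vanishes for some pair, offset and word. The level is $\kappa+i+C\le L-\kappa+C$, as claimed.

Choose $2^{j'}\asymp n^{L/2}$ and apply Lemma \ref{hats} with
\[\tau=(2^jt,\,2^{j'}x),\qquad a_{(p_0,p)}=4^{-j}\,T(p_0)\,(\chi c)(2^{-j'}p),\]
setting $a_{(p_0,p)}=0$ if $2^{-j'}p\notin[0,1]^d$. The support condition holds because $\chi=0$ where $\delta\ge5$, and $2^{j_1-j'}=o(1)$. The constants in that lemma do not depend on $\kappa$. We can therefore \emph{fix} $\kappa$, independently of $L$ and $\beta$, so that it applies with $l=L$. Since $\sum T(p_0)\Lambda(\tau-(p_0,p))=T(2^jt)$, the sum in that lemma differs from $\chi c\,4^{-j}T(2^jt)$ by $O(4^{-j}2^{-j'}n^C)=O(n^{-2L})$. Thus $\chi c\,4^{-j}T(2^jt)$ is $n^{-2L}$-close to level $L$.

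\emph{Step 3: extra precision away from the roots.} Let $C\le l\le L$, $|\lambda|\le n^l$ and $0\le a\le d$. We construct a thin network that approximates $\lambda x_a$ with error $\preceq n^{-2l-4}$ on $\{\delta\ge3\}$ and $\preceq n^C$ everywhere. Its depth depends only on $d$. Its inputs are gates of level $C$ and monomials $P(\theta)x_b$ with $\deg P\le2$ and $\|P\|\preceq n^l$.

Subtracting one such monomial, we may assume $|\lambda|\le n^{-2l}$. Choose $2^{j_2}\asymp n^{2\kappa+4h+5}$. For a grid point $x^p=2^{-j_2}p$ with $\delta(x^p)\ge2$, let $\iota$ be an integer nearest to $2^{j_0}t(x^p)$, and put
\[\lambda_p=\lambda x^p_a/\xi_\iota(t(x^p)).\]
By (B), $|\lambda_p|\preceq n^{-2l+2\kappa+3h+1}$. So ($*$), with $Y=n^{l-h}$, gives $\gamma_p=\sum m_s\zeta_{2^s}$ with $|\gamma_p-\lambda_p|=O(n^{2h-2l})$ as a simple function of $p$. If $\delta(x)\ge3$ and $|2^{j_2}x-p|_\infty<2$, then $\delta(x^p)\ge2$ and
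\begin{align*}
|\gamma_p\xi_\iota(t(x))-\lambda x_a|&\le|\gamma_p-\lambda_p|\,|\xi_\iota(t(x))|+O\big((|\lambda_p|\,|\xi_\iota'|+|\lambda|)2^{-j_2}\big)\\
&\preceq n^{-2l-4}.
\end{align*}
Expanding the integer coefficients in binary, write $\gamma_p\xi_\iota(t(x))=\sum_w\pm b_w(p)w(x)$ with simple $b_w(p)\in\{0,1\}$. Here $w$ runs through a fixed list of few functions $2^i\theta^r\zeta_{2^s}x_b$, each listed with both signs, where $2^i\preceq n^h$, $r\le2$ and $2^s\le2n^{l-h}$. These are admissible monomials, and $0\le w\preceq n^h$. At the remaining grid points put $b_w(p)=0$.

Use gates for $\tau=2^{j_2}x$ of height between $n^{h+1}$ and $n^{h+2}$. For each class $\mathcal P$ of grid points modulo $8$, let $\Gamma$ be its gate of radius $1$, and let $\Gamma_w$ be the gate of radius $2$ of $\{p\in\mathcal P:b_w(p)=1\}$. Put
\[G_{\mathcal P}=\sum_w\pm\sigma(w-\Gamma_w)-\Gamma .\]
If $|2^{j_2}x-p|_\infty<2$ for some $p\in\mathcal P$ and $\delta(x)\ge3$, then $G_{\mathcal P}(x)\le\gamma_p\xi_\iota(t(x))$, with equality when $|2^{j_2}x-p|_\infty<1$. If there is no such $p$, then $G_{\mathcal P}(x)\le-1$. Every $2^{j_2}x$ is at distance less than $1$ from some integer point. So $\max_{\mathcal P}G_{\mathcal P}$ is the required network.

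\emph{Step 4: conclusion.} In the proof of Lemma \ref{hats}, replace each monomial input by the network of Step 3, used with $l-\Delta$ in place of $l$. Here $\Delta$ is now the depth of the composite thin network. Then Lemmas \ref{hats} and \ref{interp} hold with the error $n^{-2l}$ replaced by $n^{-2l-4}$ on $\{\delta\ge3\}$, and by $n^C$ elsewhere.

Write $(1-\chi)c=c_1-c_2$, where $c_2>0$ is a constant and $c_1>0$ is explicit, both $O(1)$. We obtain tuples $\mathbf u_1,\mathbf u_2$ of level $L-2$ that approximate $c_1\mathbf s,c_2\mathbf s$ with error $\preceq n^{-2L}$ on $\{\delta\ge3\}$ and are $\preceq n^C$ in modulus everywhere. By Lemma \ref{wave}(b), all $z_i(x,\mathbf u_1)$ and $z_i(x,\mathbf u_2)$ are $\preceq n^C$. For $\tau=2^{j_1}t$, take the gate of radius $1$ of $\{\pi:\dist(\pi,\mathcal B)\le2\}$, with a height $\Omega$ exceeding all these values. Let $\Gamma_*$ be $\Omega$ minus this gate. By Lemma \ref{wave}(c),
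\[G=\sum_i\epsilon_i\Big[\sigma\big(z_i(x,\mathbf u_1)-\Gamma_*\big)-\sigma\big(z_i(x,\mathbf u_2)-\Gamma_*\big)\Big]\]
has level $L$. We compare $G$ with the target $(1-\chi)c\,4^{-j}T(2^jt)$.
\begin{itemize}
\item Where $\delta\ge4$, we have $\Gamma_*=0$, and the error is $\preceq n^{2-2L}$ by Lemma \ref{wave}(a) and (b).
\item Where $3\le\delta<4$, the target is $0$ and $c_1=c_2$. So $|\mathbf u_1-\mathbf u_2|_\infty\preceq n^{-2L}$ and $|G|\preceq n^{2-2L}$.
\item Where $\delta<3$, we have $\Gamma_*=\Omega$, and both $G$ and the target vanish.
\end{itemize}
Together with Step 2 this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{lower} and \eqref{convert}, it remains to show that every $f\in\mathcal C_d^\beta(K)$ is $n^{-\rho}$-close to level $L$. We may then take $n=\lfloor N^{1-\varepsilon}\rfloor$ with $\varepsilon>0$ arbitrarily small.

Let $M$ be the largest power of $2$ with $M^d\le n^2$. For $p\in\{0,\dots,M\}^d$ let $Q_p$ be the Taylor polynomial of $f$ at $p/M$ of degree $\lceil\beta\rceil-1$. Round its coefficients, with error at most $M^{-\beta}$, to dyadic numbers with $O(\log n)$ digits. Put
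\[F(x)=\sum_pQ_p(x)\prod_{a=1}^d\phi(Mx_a-p_a).\]
On the support of the $p$th term, the derivatives of $Q_p-f$ of order $i<\beta$ are $O(M^{i-\beta})$. By the Leibniz rule,
\[\|F-f\|_\infty=O(n^{-2\beta/d}),\qquad\|F\|_{C^4}=O(n^8),\qquad\|F\|_{C^2}=O(1)\ \text{ if }\beta>2.\]
The coefficients form a table with $O(n^2)$ entries, and polynomials are evaluated by circuits whose depth does not depend on the degree. Hence $F$ and its second derivatives are explicit, with constants $C$ independent of $\beta$.

By Lemma \ref{interp}, $f$ is $(n^{-2\beta/d}+n^{-\nu L}+n^{C-2L})$-close to level $L$. For $L$ large this proves the theorem if $k=2$ or $\beta\le2$.

Let $k\ge3$ and $\beta>2$. Take the largest $J$ that Lemma \ref{interp} allows for $l=L$. Then $2^J\ge n^{L-C}$, and $I_JF$ is $n^{-2L}$-close to level $L$. Define
\[c_t=\tfrac12\sum_{b=1}^d\partial_a\partial_bF\ \text{ for }t=x_a,\qquad c_t=-\tfrac12\partial_a\partial_bF\ \text{ for }t=1+x_a-x_b.\]
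These functions are explicit and $O(1)$. The second-order Taylor polynomial of $F$ at a point $x$ is an affine function plus $\sum_{t\in\mathcal T}c_t(x)t^2$.

The hyperplanes $2^Jt\in\Z$ belong to the triangulation, and $2^Jt$ is an integer at its vertices. So $I_J(t^2)$ is the one-dimensional interpolant of the square, composed with $t$. Telescoping these interpolants gives
\[I_J(t^2)-t^2=\sum_{j>J}4^{-j}\dist(2^jt,2\Z).\]
Apply Taylor's formula on the simplex containing $x$ and truncate this series. We obtain
\[F=I_JF-\sum_{t\in\mathcal T}\ \sum_{2^J<2^j\le n^{L-1}}c_t\,4^{-j}\big(T(2^jt)+\tfrac12\big)+O(n^{2-2L})+O(n^88^{-J}).\]
The last term is $O(n^{C-3L})=O(n^{2-2L})$. The double sum has few terms. Each $c_t4^{-j}T(2^jt)$ is $n^{2-2L}$-close to level $L$ by Lemma \ref{last}, and so is each $\frac12c_t4^{-j}$ by Lemma \ref{interp}. By (L1), $f$ is $(n^{-2\beta/d}+n^{2-2L})$-close to level $L$, as required.
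\end{proof}

\end{document}
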